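# POLYNOMIAL INFERENCE OF LANGUAGES BUILT FROM STRINGS BY BOUNDEDLY MANY OPERATIONS

Claude

*Autonomous unpublished manuscript*

### Abstract

For each $n$, the languages obtained from single strings by at most $n$ operations, such as union, concatenation and Kleene star, are known to be inferable from positive data and refutably inferable from complete data. These classes exhaust the regular languages, but the known proofs bound neither the time nor the data needed. We show that, for every fixed $n$, both kinds of inference are possible in polynomial time and data when the operations are union, intersection, concatenation, plus and star. For complete data, complement may be added. The degrees of the polynomials depend on $n$.

The main step is a theorem on automata. An expression with at most $n$ of these six operations, applied to strings of length at most $m$, has a deterministic automaton of size polynomial in $m$. For regular expressions with $k$ strings, the optimal exponent lies between $k$ and $k+9$. We also show that the polynomial bounds fail, for large $n$ and at least two letters, when shuffle is added, and that for linear grammars with a fixed, sufficiently large number of productions the finite tell-tales have no recursive bound.

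## 1. Introduction

The regular languages cannot be identified in the limit from positive data (Gold [8]). Sato [17] showed that a bound on the number of operations removes this obstacle. Let $\mathcal L_\Sigma(n)$ consist of the languages obtained from single strings, of any length, by at most $n$ unions, concatenations and stars. Then $\mathcal L_\Sigma(n)$ is inferable from positive data, and is refutably inferable from complete data in the sense of Mukouchi and Arikawa [16]. The same holds with intersection, plus and shuffle [17, Corollaries 3.10, 3.11, 3.18, 3.19].

These results come from closure properties of finite elasticity (Wright [21], Moriyama and Sato [15]) and of M-finite thickness. They guarantee that each language has a finite tell-tale, but do not say how large it is or how quickly a good hypothesis can be found. Akama [1] bounded the order types of classes produced by such operations, but these do not measure the lengths of examples.

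In the present paper we ask whether Sato's hypothesis spaces can be used in polynomial time and data, in the sense of de la Higuera [9]. One must then find a minimal consistent hypothesis, and separate two hypotheses by a short string. For unrestricted regular expressions, inclusion is PSPACE-complete and a shortest separating string may be exponentially long. With complement the growth is not even elementary [20]. Bounding the number of operations does not obviously help, since a single string of length $m$ can overlap itself and so keep many states of a nondeterministic automaton active at once.

We obtain the following results. In each of them $n$ is fixed, and expressions may be ambiguous.

1. An expression with at most $n$ operations among union, intersection, complement, concatenation, plus and star has a deterministic automaton of polynomial size, constructible in polynomial time (Theorem 2.10).
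2. Without complement, the class of these languages is inferable from positive data in polynomial time and data. The machine always guesses a minimal consistent language, and changes its guess only when contradicted (Theorem 3.3).
3. With or without complement, the class is refutably inferable from complete data in polynomial time and data (Theorem 3.4).
4. Given union, concatenation and star, and at least two letters, shuffle is the only one of Sato's operations that destroys the polynomial bounds (Corollary 3.7).

The degrees that our proofs give grow very fast with $n$. We determine the right degree, up to an additive constant, only for the automata of regular expressions (Theorem 2.11).

Earlier algorithms for positive data, such as those for reversible languages [3] and for deterministic $k$-occurrence expressions [4], rely on determinism, and their hierarchies do not cover all regular languages. On the side of automata, Kao, Shallit and Xu [10] studied the state complexity of the star of a finite set of strings. The closest work is that of Dudek, Gawrychowski, Gourdel and Starikovskaya [7]. They use periodicity to match a regular expression with few unions and stars by a randomized streaming algorithm in polylogarithmic space. We know of no earlier polynomial bound on deterministic automata for all regular expressions with a fixed number of operations.

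Several of our tools are borrowed. Critical factorizations are used for string matching by Crochemore and Perrin [6], and our summaries are a variant of Brzozowski's derivatives [5]. The machines follow the minimal language strategy (cf. Angluin [2]) and build hypotheses from factors of the examples, as in [14]. Lemma 3.2 is a quantitative form of Shinohara's argument on reduced formal systems [19].

In §2 we prove the theorems on automata. In §3 we apply them to the two criteria of inference and treat shuffle. §4 deals with elementary formal systems.

## 2. Language Classes and Their Automata

Fix a finite alphabet $\Sigma$, and let $\varepsilon$ be the empty string. We write $L^C$ for complement and $\Diamond$ for shuffle, and put
$$\mathcal{POS}=\{\cup,\ \cap,\ \cdot,\ {}^+,\ {}^*\}.$$

**DEFINITION 2.1.** An *expression* $E$ is a finite tree whose leaves are strings or the symbol $\emptyset$, and whose inner nodes are operations. It denotes a language $L(E)$ in the usual way. For a set $O$ of operations, $\mathcal E(n,O)$ is the set of expressions with at most $n$ inner nodes, all in $O$, and $\mathcal L(n,O)$ is the class of their languages.

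Such an expression has at most $n+1$ leaves. If $O\subseteq\mathcal{POS}$, the leaf $\emptyset$ adds at most the empty language to the class. Thus $\mathcal L_\Sigma(n)$ is $\mathcal L(n,\{\cup,\cdot,{}^*\})$, apart from the empty language.

A nonempty string is *primitive* if it is not a power of a shorter string. It is *unbordered* if none of its nonempty proper prefixes is a suffix. Unbordered strings are primitive. The strings $\alpha\beta$ and $\beta\alpha$ are *conjugate*, and every primitive string has an unbordered conjugate [11, Chapter 5].

**THEOREM 2.2 (CRITICAL FACTORIZATION [11, Chapter 8]).** *Let $y$ have length at least $2$ and least period $p$. Then $y=y_1y_2$ with $y_1,y_2\ne\varepsilon$, where the following holds. If $t\neq\varepsilon$, one of $t,y_1$ is a suffix of the other, and one of $t,y_2$ is a prefix of the other, then $|t|\ge p$.*

An *automaton* may be nondeterministic, with several initial states and $\varepsilon$-moves. A *DFA* is a complete deterministic automaton. For a string $z$, let $\mu(z)$ be the Boolean matrix whose $(q,q')$ entry tells whether a path labelled $z$ leads from $q$ to $q'$. Then $\mu(zz')=\mu(z)\mu(z')$.

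The *order* of a nonempty string $r$ is the number of distinct matrices $\mu(r^j)$, $j\ge0$. We use two elementary facts.

- Passing to the minimal DFA does not increase orders, since strings with equal matrices are syntactically equivalent.
- The orders of conjugate strings differ by at most one, since $(\alpha\beta)^{j+1}=\alpha(\beta\alpha)^j\beta$.

The *graph of $r$* has adjacency matrix $\mu(r)$. A *cyclic component* is a strongly connected component that contains a cycle. Its *period* is the greatest common divisor of its cycle lengths, and is at most its size.

**THEOREM 2.3 (SCHWARZ [18]).** *Let the automaton have $N$ states, and let $P\geq1$ be a common multiple of the periods of the cyclic components of the graph of $r$. Then $\mu(r)^{N^2+P}=\mu(r)^{N^2}$. Hence $r$ has order at most $N^2+P$.*

Conversely, suppose that $r$ has order at most $g$ in a DFA. Then $\mu(r^i)=\mu(r^{i+P})$ for some $i$ and some $1\le P\le g$. So the cycle lengths in the graph of $r$ have a common multiple $P\le g$.

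### 2.1. Thin Cuts

Let $W$ be a nonempty set of at most $k$ nonempty strings, each of length at most $m$, where $m\ge2$. It will be the set of leaves of an expression. A *splitting* is a pair $(x,y)$ of nonempty strings with $xy\in W$. Put
$$X(u,v)=\{(x,y)\mid (x,y)\text{ is a splitting, } x \text{ is a suffix of } u,\ y\text{ is a prefix of } v\}.$$
This set records the occurrences of members of $W$ that cross the cut between $u$ and $v$. It depends on $v$ only through the first $m$ letters. It can only shrink when $u$ is replaced by a suffix or $v$ by a prefix.

A set of splittings is *thin* if it contains at most one splitting of each member of $W$.

**LEMMA 2.4.** *Let $w=xy=x'y'$ with $0\le|x'|<|x|$, where $x$ is a suffix of $u$ and $y'$ is a prefix of $v$. Then some factor $t$ of $w$, of length $|x|-|x'|$, is both a suffix of $u$ and a prefix of $v$.*

**PROOF.** Write $x=x't$. Then $y'=ty$. □

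Let $R$ be the set of primitive strings of length less than $m$ that are products of two, possibly empty, factors of one member of $W$. A string of length at most $m$ has at most $m^2$ factors, so $1\le\#R\le km^4$.

The next lemma says that whatever follows the last thin cut is periodic, except for a short tail.

**LEMMA 2.5.** *Every string $u$ has a factorization $u=u_1z$, computable in polynomial time, such that*

(1) *$X(u_1,z)$ is thin, and $X(u_1,zv)=X(u_1,z)$ for all $v$;*

(2) *$z=r^j\beta b$, where $r\in R$, $j\ge0$, $\beta$ is a proper prefix of $r$, and $b$ is a prefix of a member of $W$.*

**PROOF.** Write $u=u_0b$, where $b$ is the longest suffix of $u$ that is a prefix of a member of $W$. Write $u_0=u_1y$ with $u_1$ as long as possible subject to $X(u_1,yb)$ being thin. This is possible because $X(\varepsilon,u)$ is empty. Put $z=yb$.

If $(x,x')\in X(u_1,zv)$ and $|x'|>|z|$, then $xz$ is a suffix of $u$, is a prefix of $xx'\in W$, and is longer than $b$. This is impossible, and (1) follows.

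For (2) we show that $y$ is a prefix of a power of some $r\in R$. This is clear if $y=\varepsilon$. If $y$ is a letter, then $X(u_0,b)$ is not thin. Hence it is nonempty, so $y$ occurs in a member of $W$, and we take $r=y$.

Let $|y|\ge2$. Let $p$ and $y=y_1y_2$ be as in Theorem 2.2, and let $r$ be the prefix of $y$ of length $p$. Then $r$ is primitive, and $y$ is a prefix of a power of $r$.

By the choice of $u_1$, the set $X(u_1y_1,y_2b)$ is not thin. Lemma 2.4 gives a nonempty factor $t$ of a member of $W$, with $|t|<m$, that is a suffix of $u_1y_1$ and a prefix of $y_2b$. By Theorem 2.2, $p\le|t|<m$.

If $|y_1|<p$, then $r$ is $y_1$ followed by a prefix of $y_2$, that is, a suffix of $t$ followed by a prefix of $t$. If $|y_1|\ge p$, the last $p$ letters of $y_1$ form a suffix of $t$, and $r$ is a conjugate of this suffix. In both cases $r\in R$. □

**DEFINITION 2.6.** Let $X$ be a set of splittings. A map $\tau$ defined on $\Sigma^*$ is an *$X$-summary* for a language $L$ if
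$$\tau(u)=\tau(u'),\quad X(u,v)\subseteq X,\quad X(u',v)\subseteq X$$
together imply that $uv\in L\iff u'v\in L$.

**LEMMA 2.7.** *Let $\mathcal A$ be an automaton for $L$ in which every primitive string has order at most $g$. Suppose that for every thin $X$ there is an $X$-summary $\tau_X$ for $L$ with at most $f$ values. Then $L$ has a DFA with at most*
$$B=2k^4m^8f\,(g+m)$$
*states. If $\tau_X(u)$ is computable in polynomial time, such a DFA can be built in time polynomial in $B$ and the size of $\mathcal A$.*

**PROOF.** Factorize $u=u_1z$ by Lemma 2.5 and put $X=X(u_1,z)$. Let $\bar z$ be the prefix of $z$ of length $\min(m,|z|)$. Define the *signature* of $u$ by
$$\sigma(u)=\bigl(X,\ \tau_X(u_1),\ \bar z,\ \mu(z)\bigr).$$

CLAIM A: If $\sigma(u)=\sigma(u')$, then $uv\in L\iff u'v\in L$ for all $v$.

PROOF OF CLAIM A. Let $u'=u_1'z'$ be the factorization of $u'$. Since $\mu(z)=\mu(z')$, we have $u_1zv\in L\iff u_1z'v\in L$. Since $\bar z=\bar z'$, the strings $zv$ and $z'v$ have the same prefixes of length at most $m$. So Lemma 2.5 (1) gives
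$$X(u_1,z'v)=X(u_1,zv)=X=X(u_1',z'v).$$
As $\tau_X(u_1)=\tau_X(u_1')$, we conclude that $u_1z'v\in L\iff u_1'z'v\in L$.

CLAIM B: There are at most $B$ signatures.

PROOF OF CLAIM B. If $X$ is nonempty, then $X=X(x,y)$, where $x$ is the longest first component and $y$ the longest second component occurring in $X$. Each of $x,y$ has at most $k(m-1)$ possible values. So there are at most $k^2m^2$ sets $X$, and for each of them at most $f$ values $\tau_X(u_1)$.

In $z=r^j\beta b$ there are at most $km^4\cdot m\cdot 2km$ choices of $(r,\beta,b)$. Fix one. The exponents $j<m$ give at most $m$ pairs $(\bar z,\mu(z))$. For $j\ge m$ the string $\bar z$ is fixed, and $\mu(z)=\mu(r^j)\mu(\beta b)$ has at most $g$ values. Multiplying gives the claim.

Now keep a list of strings with distinct signatures, starting with $\varepsilon$. For each listed $u$ and each letter $a$, add $ua$ to the list if its signature is new, and draw an $a$-transition from $u$ to the listed string with signature $\sigma(ua)$. Take $\varepsilon$ as the initial state, and the listed members of $L$ as the final states.

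By Claim B, at most $B$ strings are listed, each of length less than $B$. By Claim A and induction on $|v|$, the state $u$ accepts $v$ if and only if $uv\in L$. □

### 2.2. Expressions without Shuffle

We verify the two hypotheses of Lemma 2.7.

**LEMMA 2.8.** *There is a function $f(n,k)$ with the following property. Let $E\in\mathcal E(n,\{\cup,{}^C,\cdot,{}^*\})$ have all its nonempty strings in $W$, and let $X$ be thin. Then $L(E)$ has an $X$-summary with at most $f(n,k)$ values. For fixed $n$ it is computable in polynomial time.*

**PROOF.** We use induction on $E$. For $\emptyset$ take a constant map.

For a string $w$, put $\tau(u)=u$ if $u$ is $\varepsilon$, $w$, or a first component of a member of $X$. Put $\tau(u)=\bot$ otherwise. There are at most $k+3$ values. If $\tau(u)=\bot$ and $X(u,v)\subseteq X$, then $uv\ne w$, for otherwise $(u,v)$ would be a splitting in $X$. So $\tau$ is an $X$-summary.

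Let $\tau_1,\tau_2$ be $X$-summaries for $L_1,L_2$. Then $\tau_1$ serves for $L_1^C$, and $(\tau_1,\tau_2)$ serves for $L_1\cup L_2$. In the two remaining cases, assume that $\tau(u)=\tau(u')$ and $X(u,v),X(u',v)\subseteq X$. Recall that these inclusions persist for suffixes of $u,u'$ and prefixes of $v$.

For $L_1L_2$ put
$$\tau(u)=\bigl(\tau_1(u),\ \{\tau_2(u_2)\mid u=u_1u_2,\ u_1\in L_1\}\bigr).$$
Let $uv\in L_1L_2$. If $v=v_1v_2$ with $uv_1\in L_1$ and $v_2\in L_2$, then $u'v_1\in L_1$. Otherwise $u=u_1u_2$ with $u_1\in L_1$ and $u_2v\in L_2$. Then $u'=u_1'u_2'$ with $u_1'\in L_1$ and $\tau_2(u_2')=\tau_2(u_2)$, whence $u_2'v\in L_2$. In either case $u'v\in L_1L_2$.

For $L_1^*$, let $\tau(u)$ consist of the truth value of $u\in L_1^*$ and the set
$$\{\tau_1(u_2)\mid u=u_1u_2,\ u_1\in L_1^*\}.$$
Let $uv\in L_1^*$. If $u,v\in L_1^*$, then $u'\in L_1^*$. Otherwise $u=u_1u_2$ and $v=v_1v_2$ with $u_1,v_2\in L_1^*$ and $u_2v_1\in L_1$. Then $u'=u_1'u_2'$ with $u_1'\in L_1^*$ and $\tau_1(u_2')=\tau_1(u_2)$, whence $u_2'v_1\in L_1$. In either case $u'v\in L_1^*$.

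The converse implications are symmetric. At each step the number of values is bounded in terms of the previous numbers. Membership in the language of a subexpression is decidable in polynomial time by dynamic programming over factors, so the definitions can be evaluated in polynomial time. □

In a general automaton, the order of a string can be superpolynomial because there may be many cyclic components with different periods. The next lemma shows that a star creates only boundedly many new periods.

**LEMMA 2.9.** *Let $K$ have a DFA with $N$ states in which every primitive string has order at most $g$. Suppose that for every thin $X$ there is an $X$-summary for $K$ with at most $f$ values. Then the usual automaton for $K^*$, with $N+1$ states, gives every primitive string order at most $(N+1)^2+gN^f+1$.*

**PROOF.** Let $\delta$ be the transition function of the DFA and $q_0$ its initial state. Add an $\varepsilon$-move from each final state to $q_0$, and add an isolated state that is both initial and final. The resulting automaton $\mathcal A$ accepts $K^*$. By conjugation, it suffices to bound the order of an unbordered $r$ by $(N+1)^2+gN^f$.

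Put $X=X(r,r^m)$. By Lemma 2.4, two splittings in $X$ of one string would give a nonempty suffix of $r$, shorter than $r$, that is also a prefix of $r$. Hence $X$ is thin. Let $\tau$ be an $X$-summary for $K$ with at most $f$ values.

Let $P\le g$ be a common multiple of the cycle lengths of $r$ in the DFA. Consider a cyclic component of the graph of $r$ in $\mathcal A$. If it contains one of these cycles, its period divides $P$. Otherwise call it *new*.

CLAIM: There are at most $f$ new components.

PROOF OF THE CLAIM. A cycle in a new component gives a closed path in $\mathcal A$, made of $j\ge1$ blocks labelled $r$, that uses an $\varepsilon$-move. Rotate the blocks so that the last one contains an $\varepsilon$-move. The path then begins and ends at a state $q=\delta(q_0,x)$ of the component, where $x$ is a suffix of $r$. Choose such a path and such an $x$ for each new component.

Suppose that the strings $x,x'$ chosen for two components satisfy $\tau(x)=\tau(x')$, and let $q'=\delta(q_0,x')$. Let $v$ be the label of the closed path at $q$ up to its first $\varepsilon$-move. Then $xv\in K$, and $v$ is a prefix of $r^j$.

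Both $X(x,v)$ and $X(x',v)$ lie in $X$, so $x'v\in K$. Therefore, starting at $q'$, we can read $v$, take an $\varepsilon$-move to $q_0$, and follow the rest of the closed path to $q$. So $q$ is reachable from $q'$ in the graph of $r$. By symmetry, the two components coincide. This proves the claim.

Each new component has period at most $N$. So all the periods have a common multiple that is at most $gN^f$, and Theorem 2.3 applies. □

**THEOREM 2.10.** *For every $n$ there is a constant $c$, independent of $\Sigma$, with the following property. If $E\in\mathcal E(n,\mathcal{POS}\cup\{{}^C\})$ and the strings of $E$ have length at most $m$, where $m\ge2$, then the minimal DFA of $L(E)$ has at most $m^c$ states. It can be computed from $E$ in polynomial time.*

**PROOF.** Replace $F^+$ by $F\cdot F^*$, and eliminate $\cap$ by De Morgan's law. The number of operations remains bounded in terms of $n$. Let $W$ be the set of nonempty strings of $E$, with one letter added if there are none. Then we may take $k=n+1$. Call a quantity *small* if it is at most $m^c$ for some $c$ depending only on $n$.

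We prove the following by induction on the subexpression $F$. The minimal DFA of $L(F)$ is small, it is computable in polynomial time, and all primitive strings have small order in it.

For a leaf there are at most $m+2$ states. Every string longer than $m$ sends all of them to the dead state, so orders are at most $m+2$. Complement changes only the final states. For a union, the product automaton multiplies the numbers of states and at most multiplies the orders.

For a concatenation, take the two minimal DFAs, with $N_1,N_2$ states and order bounds $g_1,g_2$. Join the final states of the first to the initial state of the second by $\varepsilon$-moves. No path returns from the second to the first, so each cyclic component of the graph of $r$ is a cycle in one of the two DFAs. By Theorem 2.3, primitive strings have order at most $(N_1+N_2)^2+g_1g_2$.

For a star, Lemmas 2.8 and 2.9 give a small automaton in which primitive strings have small order, because $f$ depends only on $n$.

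In the last two cases, Lemmas 2.7 and 2.8 turn the automaton into a small DFA in polynomial time. Minimizing it does not increase the orders. □

### 2.3. Regular Expressions

Without intersection and complement, the exponent can be determined almost exactly. A *$k$-string automaton* is a finite directed graph with initial and final vertices, whose edges are labelled by strings, at most $k$ of the edges having nonempty labels. The usual construction turns an expression over $\{\cup,\cdot,{}^+,{}^*\}$ with at most $k$ nonempty leaves into a $k$-string automaton.

**THEOREM 2.11.** *There is an absolute constant $C$ such that, for $k\ge1$ and $m\ge2$, every $k$-string automaton with labels of length at most $m$ has an equivalent DFA with at most $C^km^{k+9}$ states. For fixed $k$ it can be built in polynomial time. For each $k$ and all large $m$, some regular expression with $k$ strings of length at most $m$ needs at least $(m/2)^k$ states.*

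**PROOF.** Let $W$ be the set of nonempty labels, which we may assume is nonempty. Let $w_e$ be the label of the edge $e$.

Form the position automaton $\mathcal A$. It has an initial state and the states $(e,i)$, $1\le i\le|w_e|$, where $(e,i)$ means that $i$ letters of $w_e$ have just been read. The empty edges are absorbed into the transitions and the final states. There are at most $km+1$ states, and no $(e,i)$ with $i<|w_e|$ is final.

Let $X$ be thin. Call a state *relevant* if it is the initial state, a state $(e,|w_e|)$, or a state $(e,|x|)$ with $(x,y)\in X$ and $xy=w_e$. At most $2k+1$ states are relevant. If $X(u,v)\subseteq X$, every accepting run on $uv$ is in a relevant state after $u$. So the set of relevant states reached by $u$ is an $X$-summary, with at most $2^{2k+1}$ values.

Let $r$ be unbordered. A cycle in the graph of $r$ gives a two-way infinite run on $\cdots rrr\cdots$, which cuts this string into occurrences of labels. Choose an occurrence of some $w_e$ that covers the first letter of a block $r$, and consider the first block whose first letter it covers. Cutting just before that block gives $w_e=xy$, where $x$ is a proper, possibly empty, suffix of $r$, and $y$ is a nonempty prefix of a power of $r$.

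By Lemma 2.4, two different such $x$ for one $e$ would make $r$ bordered. So the state $(e,|x|+1)$, reached after the first letter of the block, depends only on $e$. Two cycles that yield the same $e$ can be spliced at this state, and hence lie in one component.

Thus there are at most $k$ cyclic components, and their periods sum to at most $km+1$. Pad the list of periods with ones to length $k$. By the inequality of the arithmetic and geometric means, their product is at most $(m+2)^k$. So every primitive string has order at most
$$g=(km+1)^2+(m+2)^k+1.$$
Lemma 2.7, with $f=2^{2k+1}$, gives the upper bound.

For the lower bound, take distinct primes $p_1,\dots,p_k$ in $(m/2,m]$ and the expression $(a^{p_1})^*\cup\dots\cup(a^{p_k})^*$. By the Chinese remainder theorem, its set of lengths has least eventual period $p_1\cdots p_k$. □

## 3. Inference Machines and Polynomial Inferability

A *positive presentation* of a nonempty language $L$ lists the strings of $L$. A *complete presentation* lists all strings, each marked with whether it belongs to $L$. An inference machine reads a presentation and outputs an expression after each item. It *infers* $L$ if its outputs converge to one expression for $L$. It *refutably infers* a class if it infers every member of the class and, on every other language, eventually rejects the class and stops [16].

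A finite set $T\subseteq L$ is a *finite tell-tale* (*ftt*) of $L$ within a class if no member $L'$ of the class satisfies $T\subseteq L'\subsetneq L$ [2].

For a finite set $S$ of strings put $\|S\|=\sum_{w\in S}(|w|+1)$. Below, $S$ denotes the set of strings presented so far.

**DEFINITION 3.1 (cf. [9]).** A machine infers $\mathcal L(n,O)$ *in polynomial time and data* if the following hold.

(1) Each output lies in $\mathcal E(n,O)$, agrees with the data so far, and is computed in time polynomial in $\|S\|$.

(2) For each $E\in\mathcal E(n,O)$ there is a set $T$, with $\|T\|$ polynomial in the length of $E$, such that on every presentation of $L(E)$ the machine keeps one fixed expression for $L(E)$ once $S\supseteq T$. For positive data we require $T\subseteq L(E)$.

Until the end of §3.2, fix $n$ and $O\subseteq\mathcal{POS}\cup\{{}^C\}$. The letter $c$ denotes constants depending only on $n$.

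Let $\mathcal E[S]$ be the set of expressions in $\mathcal E(n,O)$ whose strings are all factors of members of $S$. There are at most $\|S\|^2$ such factors, so
$$\#\mathcal E[S]\le(\|S\|+2)^c.$$
Let $E|S\in\mathcal E[S]$ be obtained from $E$ by replacing every leaf that is not such a factor by $\emptyset$.

For each operation in $O$, the membership of a string in the result depends only on which of its factors belong to the arguments. By induction, *$E$ and $E|S$ agree on $S$*. If $O\subseteq\mathcal{POS}$, replacing leaves by $\emptyset$ can only shrink the language.

**LEMMA 3.2.** *Let $L$ be any language and $D$ a well-ordered set of strings. An error of $E$ is a string of $D$ on which $L(E)$ and $L$ disagree. There is a finite $T\subseteq D$ with the following properties.*

(i) *For every $E\in\mathcal E(n,O)$ there is $E'\in\mathcal E[T]$, obtained from $E$ by replacing zero or more leaves by $\emptyset$, such that either $E'$ has no error, or the first error of $E'$ lies in $T$ and is also an error of $E$.*

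(ii) *Let $D$ be $L$ or $\Sigma^*$, ordered by length and then alphabetically. If $L$ has a DFA with $s$ states, then $\|T\|\le(s+1)^c$, and $T$ is computable from the DFA in polynomial time.*

(iii) *If all strings of $D$ have length at most $\ell$, then $\#T\le(\ell+2)^c$.*

**PROOF.** Put $T_0=\emptyset$. Obtain $T_{i+1}$ from $T_i$ by adding the first error of each expression in $\mathcal E[T_i]$ that has an error. Let $T=T_{n+2}$.

(i) The set of leaves of $E$ that survive in $E|T_i$ grows with $i$, and $E$ has at most $n+1$ leaves. Hence $E|T_i=E|T_{i+1}$ for some $i\le n+1$. Call this expression $E'$. It belongs to $\mathcal E[T_i]$, so its first error, if any, lies in $T_{i+1}$. On $T_{i+1}$ it agrees with $E$.

(ii) By Theorem 2.10, each expression in $\mathcal E[T_i]$ has a DFA with at most $(\|T_i\|+2)^c$ states. Breadth-first search in the product with the DFA of $L$ finds its first error, whose length is less than $s(\|T_i\|+2)^c$. Thus $\|T_{i+1}\|$ is bounded by a fixed polynomial in $s$ and $\|T_i\|$, and there are only $n+2$ rounds.

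(iii) We have $\#T_{i+1}\le\#T_i+\#\mathcal E[T_i]$ and $\|T_i\|\le(\ell+1)\#T_i$. Again there are only $n+2$ rounds. □

### 3.1. Inference from Positive Data

The next theorem also covers targets outside the hypothesis space.

**THEOREM 3.3.** *Let $O\subseteq\mathcal{POS}$. There is a machine $M$ that behaves as follows on every positive presentation of a nonempty language $L$ contained in some member of $\mathcal L(n,O)$.*

(1) *Each guess is computed in time polynomial in $\|S\|$, and denotes a minimal member of $\mathcal L(n,O)$ containing $S$.*

(2) *$M$ changes its guess only when the guess misses the new example. As long as all examples have length at most $\ell$, this happens at most $(\ell+2)^c$ times.*

(3) *There is a finite $T\subseteq L$ such that, once $S\supseteq T$, the guess is fixed and denotes a minimal member of $\mathcal L(n,O)$ containing $L$. If $L$ has a DFA with $s$ states, then $\|T\|\le(s+1)^c$.*

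*In particular $\mathcal L(n,O)$, and so $\mathcal L_\Sigma(n)$, is inferable from positive data in polynomial time and data.*

**PROOF.** The machine keeps its guess if the guess contains the new example. Otherwise, and at the first step, it builds DFAs for all expressions in $\mathcal E[S]$. Among those whose languages contain $S$, it outputs one whose language is minimal under inclusion. By Theorem 2.10 this takes polynomial time.

(1) If $E\in\mathcal E(n,O)$ and $S\subseteq L(E)$, then $S\subseteq L(E|S)\subseteq L(E)$. So a candidate exists, and the chosen one is minimal in the whole class. It remains minimal for a larger sample as long as it contains that sample.

(2) Apply Lemma 3.2 with both the language and $D$ equal to the current sample $S$, ordered by first appearance. Suppose that a guess $E$ was abandoned at the example $w$. Then $w$ is the first error of $E$.

Since $L(E')\subseteq L(E)$, the string $w$ is also an error of $E'$. The first error of $E'$ is therefore no later than $w$. By (i) it is an error of $E$, so it equals $w$, and $w\in T$. Different changes are caused by different strings, and (iii) gives the bound.

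(3) Take $T$ from Lemma 3.2 (ii) with $D=L$. If $T\subseteq L(E)$, then $E$ has no error in $T$. By (i), $E'$ has no error, so $L\subseteq L(E')\subseteq L(E)$.

Hence, once $S\supseteq T$, the guess contains $L$ and is never changed. It is minimal among the members containing $S$, and therefore among those containing $L$.

If $L\in\mathcal L(n,O)$, this minimal member is $L$ itself. By Theorem 2.10, $s$ is then polynomial in the length of any expression in $\mathcal E(n,O)$ for $L$. □

### 3.2. Refutable Inference from Complete Data

Complement preserves neither finite elasticity nor M-finite thickness [15, 17], so the closure theorems of [17] do not cover it. The following theorem does.

**THEOREM 3.4.** *Let $O\subseteq\mathcal{POS}\cup\{{}^C\}$. There is a machine that refutably infers $\mathcal L(n,O)$ from complete data, and infers its members in polynomial time and data. If $L\notin\mathcal L(n,O)$ has a DFA with $s$ states, the machine rejects as soon as a certain set $T$ with $\|T\|\le(s+1)^c$ has been presented, if not earlier.*

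**PROOF.** Order expressions by their number of string leaves, then by length, and then alphabetically. The machine outputs the first expression in $\mathcal E[S]$ that agrees with the data, and rejects if there is none. This takes polynomial time. If the target $L$ is $L(E)$ with $E\in\mathcal E(n,O)$, then $E|S$ agrees with the data, so the machine never rejects.

Let $L$ be arbitrary, and take $T$ from Lemma 3.2 with $D=\Sigma^*$. Suppose that $S\supseteq T$ and that the machine outputs $E$. Since $E$ has no error in $T$, part (i) gives $L(E')=L$. Therefore, if $L\notin\mathcal L(n,O)$, the machine must have rejected.

If $L\in\mathcal L(n,O)$, then $E'$ is itself a candidate. It has fewer string leaves than $E$ unless $E'=E$, so $E=E'$. Thus $E$ is the first expression in $\mathcal E[T]$ that denotes $L$, and this does not depend on $S$. The bounds on $\|T\|$ follow from Lemma 3.2 (ii) and Theorem 2.10. □

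**COROLLARY 3.5.** *For fixed $n$ and $O\subseteq\mathcal{POS}\cup\{{}^C\}$, inclusion between expressions in $\mathcal E(n,O)$ is decidable in polynomial time. Given a DFA, one can decide in polynomial time whether its language is in $\mathcal L(n,O)$, and find an expression for it if so.*

**PROOF.** The first statement follows from Theorem 2.10. For the second, compute $T$ by Lemma 3.2 (ii) and run the machine of Theorem 3.4 on $T$, marked according to the DFA. □

### 3.3. Relationships

Complement cannot be allowed in Theorem 3.3. The class $\mathcal L(1,\{{}^C\})$ contains $\Sigma^*$ and every $\Sigma^*\setminus\{w\}$, so $\Sigma^*$ has no ftt within it.

The degree must also grow with $n$ when intersection is present. For distinct primes $p_1,\dots,p_k$, every string of $(a^{p_1})^+\cap\dots\cap(a^{p_k})^+$ has length at least $p_1\cdots p_k$.

It remains to consider shuffle, which does preserve inferability [17]. We use the familiar expression for the faulty runs of a binary counter, with shuffle measuring the distance between cells (cf. [13], [20]).

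**THEOREM 3.6.** *Let $a,b$ be distinct letters of $\Sigma$. There is $n_0$ such that, for every $m\ge2$, two languages $K_m\subsetneq L_m$ have expressions of length $O(m)$ in $\mathcal E(n_0,\{\cup,\cdot,{}^*,\Diamond\})$, and every string of $L_m\setminus K_m$ has length at least $2^m$.*

**PROOF.** A *cell* is the symbol $\#$ or a pair of bits. For $0\le\nu<2^m$ with binary digits $\beta_0,\dots,\beta_{m-1}$, least significant first, put $\gamma_i=\prod_{j<i}\beta_j$, and consider the block
$$\#\,(\beta_0,\gamma_0)\cdots(\beta_{m-1},\gamma_{m-1}).$$
Let $c_1c_2\cdots$ be the infinite sequence of the blocks for $\nu=0,1,2,\dots$ modulo $2^m$. Then $c_{i+m+1}=\varphi(c_i,c_{i+m})$, where $\varphi$ does not depend on $m$:
$$\varphi(\#,d)=\#,\qquad \varphi((\beta,\gamma),\#)=(\beta\oplus\gamma,1),\qquad \varphi((\beta,\gamma),(\beta',\gamma'))=(\beta\oplus\gamma,\beta'\gamma').$$
The factor $(1,1)\#$ first occurs at the end of the block for $2^m-1$.

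Identify the five cells with the numbers $1,\dots,5$, and encode a sequence $d_1\cdots d_t$ as $ab^{d_1}\cdots ab^{d_t}a$. The codes of the sequences that begin with the block for $0$ form the language
$$I_m=w_m\,(ab\cup ab^2\cup\dots\cup ab^5)^*\,a,$$
where $w_m$ is a single string of length $O(m)$.

Let $H$ be the fixed regular language of the strings over $\{a,b\}$ that do not contain the code of $(1,1)\#$ as a factor. Put
$$K_m=H\ \cup\bigcup_{e\ne\varphi(d,d')}(a\cup b)^*\,ab^{d}a\,(a^{m-2}\,\Diamond\,b^*)\,ab^{d'}ab^{e}a\,(a\cup b)^*,$$
and $L_m=K_m\cup I_m$. The number of operations does not depend on $m$.

The shuffle denotes the strings over $\{a,b\}$ with exactly $m-2$ letters $a$. So a code belongs to the large union if and only if its sequence violates the rule $\varphi$ somewhere. Hence $L_m\setminus K_m$ consists of the codes of those prefixes of $c_1c_2\cdots$ that contain $(1,1)\#$. This set is nonempty, and all its strings have length at least $2^m$. □

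**COROLLARY 3.7.** *Let $\#\Sigma\ge2$ and $\{\cup,\cdot,{}^*\}\subseteq O\subseteq\mathcal{POS}\cup\{\Diamond\}$. The following three statements are equivalent:*

(i) $\Diamond\notin O$.

(ii) *For every $n$, $\mathcal L(n,O)$ is inferable from positive data in polynomial time and data.*

(iii) *For every $n$, $\mathcal L(n,O)$ is inferable from complete data in polynomial time and data.*

**PROOF.** By Theorems 3.3 and 3.4, (i) implies (ii) and (iii).

Let $\Diamond\in O$, and suppose that (ii) or (iii) holds. For large $m$, the sets $T$ of Definition 3.1 for $K_m$ and $L_m$ contain only strings shorter than $2^m$. On such strings the two languages agree. So one finite sequence of data covers both sets and begins a presentation of each language. After reading it, the machine would have to guess both $K_m$ and $L_m$, which is impossible. □

## 4. Polynomial Inference of Elementary Formal Systems

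Shinohara [19] proved that the languages of length-bounded elementary formal systems (EFS's) with at most $n$ axioms are inferable from positive data. Mukouchi and Arikawa [16] proved that they are refutably inferable from complete data. We show that these results become polynomial for right-linear systems, but not for linear ones.

An EFS is *right-linear* if its axioms have the forms $p(w)\leftarrow$ and $p(wx)\leftarrow q(x)$, where $w\in\Sigma^+$ and $x$ is a variable. These are the grammars with productions $p\to w$ and $p\to wq$. They need not be deterministic or unambiguous.

**THEOREM 4.1.** *For every fixed $n$, Theorems 3.3 and 3.4 hold for the languages of right-linear EFS's with at most $n$ axioms, with these EFS's as hypotheses.*

**PROOF.** Such an EFS is an $n$-string automaton, with a vertex for each predicate and one final vertex. By Theorem 2.11, an equivalent DFA of polynomial size can be built in polynomial time.

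Let $\mathcal E[S]$ consist of the systems, up to renaming of predicates, whose strings $w$ are factors of members of $S$. There are polynomially many. Let $\Gamma|S$ be obtained from $\Gamma$ by deleting the other axioms. It agrees with $\Gamma$ on $S$, and deleting axioms can only shrink the language.

These are the only properties used in Lemma 3.2 and Theorems 3.3 and 3.4. The proofs therefore apply with axioms in place of string leaves, and with deletion in place of replacement by $\emptyset$. □

Linear context-free grammars without $\varepsilon$-productions are also length-bounded EFS's. For them, the standard reduction from Post's problem rules out every recursive bound.

**THEOREM 4.2.** *Let $\Sigma=\{0,1,\#\}$. For some $n_0$, let $\mathcal G$ be the set of linear grammars without $\varepsilon$-productions that have at most $n_0$ productions. There is no recursive function $F$ such that every $G\in\mathcal G$ has an ftt, within the languages of $\mathcal G$, whose strings have length at most $F(|G|)$.*

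**PROOF.** Post's correspondence problem is undecidable for seven pairs $(\alpha_i,\beta_i)$ of strings over $\{0,1\}$ [12]. Write $u^R$ for the reversal of $u$. The language
$$K=\{u\#v\mid u,v\in\{0,1\}^*,\ v\ne u^R\}$$
has a fixed linear grammar without $\varepsilon$-productions. Given an instance, let $J$ be generated by the fourteen productions
$$A\to\beta_i^R A\,\alpha_i,\qquad A\to\beta_i^R\,\#\,\alpha_i.$$
For a suitable fixed $n_0$, both $K$ and $K\cup J$ have grammars in $\mathcal G$, and the latter grammar $G$ is computable from the instance.

The set $J\setminus K$ is nonempty if and only if the instance has a solution. In that case $K\subsetneq L(G)$, so every ftt of $L(G)$ meets $J\setminus K$. If $F$ existed, we could decide the instance by searching for a string of $J\setminus K$ of length at most $F(|G|)$. □
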